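# The Symbolic Correlation Integral of Chaotic Time Series: Hidden Bandwidth and Correlation Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The symbolic correlation integral $S^d$ was introduced as a threshold-free substitute for the correlation integral of Grassberger and Procaccia. We determine what it measures when the order $d$ is large. Consider a mixing conformal hyperbolic attractor with a Gibbs measure, and assume that the Gibbs measure of the doubled potential has local dimensions uniformly above one. For prevalent $C^1$ observables that yield a delay embedding, we prove that $S^d$ is asymptotically equivalent to a correlation integral with exponential kernel and bandwidth $1/d$. Consequently $S^d$ lies within constant factors of $e^{-K_2d}d^{-D_2}$, where $K_2$ is the correlation entropy and $D_2$ the correlation dimension. Expanding interval maps with full increasing branches obey a different law, whose exponent we also determine. For their absolutely continuous invariant measure, this exponent is strictly smaller than the correlation dimension unless the measure has maximal entropy.

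## 1. Background and Introduction

Let $(X_t)$ be a stationary time series and $(Y_t)$ an independent copy. The classical correlation integral is
$$C^d(\varepsilon)=\mathbb P\Big(\max_{0\le t<d}|X_t-Y_t|\le\varepsilon\Big).$$
It owes its importance to the scaling law $C^d(\varepsilon)\approx e^{-K_2d}\varepsilon^{D_2}$ of Grassberger and Procaccia (1983a,b). This law allows one to read off the correlation entropy $K_2$ and the correlation dimension $D_2$ of a chaotic attractor from a scalar signal.

To avoid the choice of $\varepsilon$, Caballero-Pintado et al. (2019) turned to the ordinal patterns of Bandt and Pompe (2002). Writing $\Pi$ for the vector of ranks, their *symbolic correlation integral* (SCI) is
$$S^d=\mathbb P\big(\Pi(X_0,\dots,X_{d-1})=\Pi(Y_0,\dots,Y_{d-1})\big).$$
The quantity $-\log S^d$ is the Rényi-2 permutation entropy.

For fixed $d$, the estimation of $S^d$ has been studied in detail. Weiß (2022) treated independent data. Schnurr, Silbernagel and Ruiz Marín (2024), whose article is our starting point, proved a central limit theorem under short-range dependence. Silbernagel et al. (2026) added a functional version. These results do not say whether the SCI retains the information for which the correlation integral was invented. There is reason for doubt: a dimension is a metric quantity, and ordinal patterns discard distances.

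For large $d$, Bandt, Keller and Pompe (2002) identified the growth rate of the permutation entropy of piecewise monotone interval maps. Gutjahr and Keller (2022) studied its Rényi variants, and Maga and Szepessy (2026) showed that the rate need not exist for continuous maps. These works concern the leading term in $d$. We know of no published result that connects $S^d$ with the correlation dimension.

In this paper we prove that the SCI selects a threshold by itself. For mixing conformal hyperbolic attractors with a Gibbs measure, and for observables that are *regular* in the sense of Definition 2.1,
$$S^d\ \sim\ \mathbb E\exp\Big(-d\sum_{t=0}^{d-1}|F(X_t)-F(Y_t)|\Big)\ \asymp\ C^d(1/d)\ \asymp\ e^{-K_2d}\,d^{-D_2}. \tag{1}$$
Here $\sim$ means that the ratio tends to one, and $\asymp$ that it stays between positive constants. The function $F$ is not the marginal distribution function of the series. It is the distribution function of $X_0$ under the Gibbs measure $m$ of the *doubled* potential. If the local dimensions of $m$ are uniformly above one, then almost every $C^1$ observable that yields a delay embedding is regular.

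The idea of the proof is as follows. Two orbits with the same long pattern are exponentially close, except near the two ends of the time window. Their common middle part is typical for $m$. Its values form a random ruler with about $d$ marks, and the patterns agree when no mark separates the two orbits at the ends. A Poisson approximation then produces the kernel in (1). Kernel versions of the correlation integral were considered by Diks (1996), with a bandwidth chosen by the user.

Since the ruler is governed by $m$, the exponent need not be $D_2$ when $m$ is thin. We prove that this happens for expanding interval maps with full increasing branches, and we compute the exponent there.

The paper is organized as follows. Section 2 fixes the framework, and Section 3 treats the classical correlation integral. Section 4 contains the proof of (1). Section 5 states the result on typical observables, which is proved in Appendix A. Interval maps are the subject of Section 6, and Section 7 gives applications.

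## 2. Mathematical Definitions

Let $M\subset\mathbb R^N$ be a compact smooth manifold of diameter at most one, and let $T$ be a $C^2$ diffeomorphism of $M$. Let $\Lambda$ be a topologically mixing hyperbolic attractor with more than one point. In particular, $\Lambda$ contains the unstable manifolds of its points.

We assume that $T$ is *conformal* on $\Lambda$: the restrictions of $DT$ to $E^u$ and $E^s$ are multiples of isometries. On surfaces this is automatic. Put $u=\log\|DT|_{E^u}\|$ and $v=-\log\|DT|_{E^s}\|$.

Let $P$ denote the topological pressure on $\Lambda$. Let $\psi$ be a Hölder function with $P(\psi)=0$, and let $\mu$ be its Gibbs measure. The SRB measure is an example. An observable $\varphi$ defines the time series $X_t(x)=\varphi(T^tx)$, where $x$ has law $\mu$. Ties are broken by the time index.

Define $K_2,D^u,D^s,D_2$ by
$$K_2=-P(2\psi),\qquad P(2\psi+D^uu)=P(2\psi+D^sv)=0,\qquad D_2=D^u+D^s.$$
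Lemma 3.2 below confirms that $K_2$ and $D_2$ are the correlation entropy and the correlation dimension. Let $m$, $m^u$, $m^s$ be the Gibbs measures of
$$\psi_2:=2\psi+K_2,\qquad 2\psi+D^uu,\qquad 2\psi+D^sv.$$

For $0\le t<d$ we write $t^*=\min(t,d-1-t)$, and we put
$$\Delta_d(x,y)=\max_{0\le t<d}|T^tx-T^ty|.$$
The constants $C,c>0$ and $\theta\in(0,1)$ may depend on the system and the observable, and may change from line to line.

Fix a Markov partition of sufficiently small diameter $r_0$. We identify a point with its symbol sequence $(Z_t)$ and write $[w]$ for the cylinder of a word $w$. The following facts are standard; see Bowen (1975), Ruelle (1978), Young (1990), and Katok and Hasselblatt (1995).

**(F1)** Points with the same symbols at times $-n,\dots,n$ are within distance $C\theta^n$. If $\Delta_d(x,y)\le r_0$, then $|T^tx-T^ty|\le C\Delta_d(x,y)\theta^{t^*}$.

**(F2)** For the Gibbs measure of a Hölder potential of pressure zero, a cylinder of length $n$ has measure $\asymp$ the exponential of the Birkhoff sum over it, and at most $C\theta^n$. The same comparison holds for Bowen balls of any fixed small radius. The measure of an admissible concatenation is $\asymp$ the product of the measures. Events separated by $n$ symbols are independent up to a factor $1+O(\theta^n)$. Birkhoff averages of continuous functions satisfy exponential large deviation bounds. In particular,
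$$\mu[w]^2\asymp e^{-K_2|w|}\,m[w]. \tag{2}$$

**(F3)** Suppose two uniquely coded points stay within $6r_0$ of each other from time $a$ to time $b$, and have the same symbols at $a$ and at $b$. Then they have the same symbols in between. Indeed, inserting one word into the other sequence does not change the point, by expansivity. Consequently, a set of $\Delta_n$-diameter at most $4r_0$ meets a bounded number of cylinders of length $n$.

We also need three glued measures.

- Under $\nu^-$, the symbols $(Z_t)_{t\ge0}$ follow $m$, and the past follows $m^s$ conditioned on $Z_0$.
- Under $\nu^+$, the symbols $(Z_t)_{t\le0}$ follow $m$, and the future follows $m^u$ conditioned on $Z_0$.
- Under $\nu_d$, the word $Z_0\dots Z_{d-1}$ follows $m$. Given this word, the past follows $m^s$ conditioned on $Z_0$, and independently the future follows $m^u$ conditioned on $Z_{d-1}$.

Let $\lambda$ be the law of $X_0$ under $m$, and let $F$ be its distribution function.

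**Definition 2.1.** A Lipschitz observable $\varphi$ is *regular* if the following conditions hold for some $\kappa>0$.

- **(R1)** It yields a *delay embedding*: for some $\ell_0$, we have $\max_{0\le j<\ell_0}|X_j(x)-X_j(y)|\ge c|x-y|$ on $\Lambda$.
- **(R2)** It has exactly one maximum point and one minimum point on $\Lambda$, and neither is periodic.
- **(R3)** The law $\lambda$ has a bounded density, which is bounded away from zero on compact subsets of $(\min_\Lambda\varphi,\max_\Lambda\varphi)$.
- **(R4)** For $k\ge1$ and intervals $I,I'$ of length $\varepsilon$, we have $m(X_0\in I,\ X_k\in I')\le Ck^2\varepsilon^{1+\kappa}$.
- **(R5)** Let $x^-,x^+$ be independent with laws $\nu^-,\nu^+$. Let $\xi_1,\xi_2,\dots$ denote the sequence $X_0(x^-),X_0(x^+),X_1(x^-),X_{-1}(x^+),\dots$ Then $\mathbb P(|\xi_i-\xi_j|\le\varepsilon)\le C(ij)^2\varepsilon^\kappa$ for $i\ne j$.

Condition (R4) prevents the marks of the ruler from clustering. Condition (R5) controls near ties at the ends of the window, in the spirit of the minimal spread of Schnurr et al. (2024).

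Finally, write $h(O)$ for the average of a function $h$ over a periodic orbit $O\subset\Lambda$, and put
$$\alpha=\inf_O\frac{-\psi_2(O)}{u(O)}+\inf_O\frac{-\psi_2(O)}{v(O)}. \tag{3}$$
By Lemma 3.3, $\alpha$ is a uniform lower bound for the local dimensions of $m$.

## 3. The Classical Correlation Integral

From now on, $x$ and $y$ are independent with law $\mu$. We write $X_t=X_t(x)$, $Y_t=X_t(y)$ and $\Delta=\Delta_d(x,y)$. The symbols of $y$ are denoted by $Z'_t$.

**Lemma 3.1.** *Assume (R1)–(R3) and put $\ell=3\ell_0$. There is a compact interval $I_0\subset(\min\varphi,\max\varphi)$ with the following property. Every set of $\ell$ consecutive times containing $t$ contains a time $s$ such that the interval between $X_s$ and $Y_s$ has a subinterval in $I_0$ of length at least $c|T^tx-T^ty|$. In particular, for $d\ge\ell$,*
$$\max_{0\le t<d}|F(X_t)-F(Y_t)|\asymp\max_{0\le t<d}|X_t-Y_t|\asymp\Delta .$$

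*Proof.* Split the $\ell$ times into three blocks of length $\ell_0$. By (R2), the orbit of $x$ takes no extreme value in one of them. By compactness, its values in a suitable block stay at distance at least $2\delta$ from both extremes, with $\delta>0$ independent of $x$. Take $I_0=[\min\varphi+\delta,\max\varphi-\delta]$. Apply (R1) to this block and use that $T^{\pm1}$ are Lipschitz. The last assertion follows from (R3). ∎

The next lemma is a localized form of the Grassberger–Procaccia law. Its proof uses the Moran covers of Pesin (1997).

**Lemma 3.2.** *For $d\ge1$ and $0<\varepsilon\le r_0$ there is a partition into cylinders of $\Delta_d$-diameter at most $C\varepsilon$, refining the words $Z_0\dots Z_{d-1}$, such that every union $E$ of its cells satisfies*
$$\mathbb P(x\in E,\ \Delta\le\varepsilon)\asymp e^{-K_2d}\,\varepsilon^{D_2}\,\nu_d(E).$$

*Proof.* Up to $O(1)$, the Birkhoff sum of a Hölder function over a word depends only on the word. Extend $Z_0\dots Z_{d-1}$ to the left until the sum of $v$ over the added word first exceeds $\log(1/\varepsilon)$. Extend it to the right in the same way, using $u$. This gives a cell $Q(x)$ on the times $-a,\dots,d-1+b$.

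By conformality and bounded distortion, a stable displacement of size $\varepsilon$ at time $0$ has size $\asymp1$ at time $-a$. An unstable displacement of size $\varepsilon$ at time $d-1$ has size $\asymp1$ at time $d-1+b$. By the local product structure, $\{y:\Delta_d(x,y)\le\varepsilon\}$ is therefore squeezed between two Bowen balls of fixed radius. Their time intervals differ from $[-a,d-1+b]$ by boundedly many steps. This gives the bound on the diameter, and (F2) gives
$$\mu\{y:\Delta_d(x,y)\le\varepsilon\}\asymp\mu(Q(x)).$$

Now write the word of a cell $Q$ as $w^-ww^+$. By the stopping rule and (F2),
$$\mu[w^-]^2\asymp\varepsilon^{D^s}m^s[w^-],\qquad \mu[w^+]^2\asymp\varepsilon^{D^u}m^u[w^+].$$
Together with (2), this yields $\mu(Q)^2\asymp e^{-K_2d}\varepsilon^{D_2}\nu_d(Q)$. Sum over the cells in $E$. ∎

For $d=1$ we obtain $\mathbb P(|x-y|\le\varepsilon)\asymp\varepsilon^{D_2}$. For regular observables and $d\ge\ell$, the two lemmas give $C^d(\varepsilon)\asymp e^{-K_2d}\varepsilon^{D_2}$.

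**Lemma 3.3.** *For $x\in\Lambda$ and $0<r'\le r\le1$,*
$$m(B(x,r'))\le C(r'/r)^\alpha\, m(B(x,r)),\qquad m(B(x,2r))\le C\,m(B(x,r)).$$

*Proof.* As above, $m(B(x,r))$ is comparable to the $m$-measure of the cell of $x$ for $d=1$ and $\varepsilon\asymp r$. Halving $r$ adds boundedly many symbols, which gives the second bound.

Let $\alpha^u,\alpha^s$ be the two infima in (3). Every word can be closed to a periodic one by adding boundedly many symbols. Hence all Birkhoff sums of $\psi_2+\alpha^uu$ and of $\psi_2+\alpha^sv$ are bounded above. The symbols added in passing from $r$ to $r'$ thus contribute factors of at most $C(r'/r)^{\alpha^u}$ and $C(r'/r)^{\alpha^s}$. ∎

## 4. Limit Theorems for the Symbolic Correlation Integral

Put
$$W_d=\exp\Big(-d\sum_{t=0}^{d-1}|F(X_t)-F(Y_t)|\Big),\qquad N_d=e^{-K_2d}d^{-D_2}.$$

**Theorem 4.1.** *In the setting of Section 2, let $\varphi$ be regular. Then, as $d\to\infty$,*
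$$S^d\sim\mathbb EW_d\qquad\text{and}\qquad S^d\asymp C^d(1/d)\asymp N_d .$$
*In particular, the Rényi-2 permutation entropy equals $K_2d+D_2\log d+O(1)$.*

We prepare the proof with three lemmas. Let $L=\lceil\log^2d\rceil$, so that $\theta^L$ is smaller than every power of $1/d$. Let $\mathcal P$ be the event that the two patterns agree, and put
$$\mathcal M=\{Z_t=Z_t'\text{ whenever }t^*\ge L\}.$$

**Lemma 4.2.** *We have $\mathbb P(\mathcal P\setminus\mathcal M)=o(N_d)$. For fixed $K$, also $\mathbb P(\{\Delta\le K/d\}\setminus\mathcal M)=o(N_d)$.*

*Proof.* We begin with a counting argument of Bandt, Keller and Pompe (2002). Cut the range of $\varphi$ into $k$ intervals. By Lemma 3.1 we can choose them so short that two points with the same itinerary through them satisfy $\Delta\le r_0$. Given the pattern, the itinerary is determined by the numbers of visits to the $k$ intervals. By (F3), each pattern is thus compatible with at most $d^C$ words of length $d$.

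Let $\mathcal B$ be a union of cylinders of length $d$, and let $A_\pi$ be the set of points with pattern $\pi$. The Cauchy–Schwarz inequality and (2) give
$$\sum_\pi\mu(A_\pi\cap\mathcal B)^2\le d^C\sum_{[w]\subset\mathcal B}\mu[w]^2\le Cd^Ce^{-K_2d}m(\mathcal B).$$
We use this for $\mathcal B$ and for the whole space, and apply Cauchy–Schwarz again:
$$\mathbb P(\mathcal P,\ x\in\mathcal B)\le Cd^Ce^{-K_2d}m(\mathcal B)^{1/2}. \tag{4}$$

Choose a *marker*, that is, a word whose centered cylinder has distance greater than some $r_1\in(0,r_0)$ from all Markov rectangles except its own. Suppose the marker occurs among the first $L$ and among the last $L$ letters of $Z_0\dots Z_{d-1}$, and $\Delta\le r_1$. Then the symbols of $x$ and $y$ agree at the centers of both occurrences, so $\mathcal M$ holds by (F3). By (F2), a marker is missing with $m$-probability at most $C\theta^L$. Lemma 3.2 now gives the second assertion.

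Call a word of length $d$ *good* if it has both markers and if, for each point of its cylinder, the empirical distribution function of $X_0,\dots,X_{d-1}$ is uniformly within $\eta$ of $F$. The values $X_t$ vary by at most $C\theta^{t^*}$ on the cylinder, and $F$ is Lipschitz. So the large deviation bound shows that the union $\mathcal B$ of the other cylinders has $m(\mathcal B)\le C\theta^L$.

If both words are good and $\mathcal P$ holds, the equality of ranks gives $|F(X_t)-F(Y_t)|\le2\eta$ for all $t$. For small fixed $\eta$, Lemma 3.1 yields $\Delta\le r_1$, and hence $\mathcal M$. The first assertion follows from (4). ∎

Call $\{t:t^*\ge4L\}$ the *inner window*. Let $\mathcal F$ be generated by all symbols of $x$ and $y$ outside it.

**Lemma 4.3.** *Conditionally on $\mathcal F$ and $\mathcal M$, the law of $(Z_t)_{t^*\ge5L}$ has density $1+o(1)$ with respect to its law under $m$, uniformly.*

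*Proof.* Given the outer symbols $\zeta$, the $\mu$-probability of a word $w$ in the inner window is proportional to
$$\exp\sum_{t\in\mathbb Z}\big[\psi(T^t(\zeta,w))-\psi(T^t(\zeta,w_0))\big],$$
where $w_0$ is an admissible reference word (Ruelle, 1978). Given $\mathcal F$ and $\mathcal M$, the probability of the common word is proportional to the product of two such expressions, with outer symbols $\zeta$ and $\zeta'$.

These outer symbols agree within distance $3L$ of the window. Replacing $\zeta'$ by $\zeta$ changes the $t$-th summand by at most $C\theta^n$. Here $n$ is the larger of the distances from $t$ to the window and to the set where $\zeta\neq\zeta'$. The total change is $O(\theta^L)$.

Up to a factor $1+o(1)$, the common word therefore has the conditional law of $m$ given $\zeta$. The mixing bound in (F2) completes the proof. It holds for every $\zeta$, since the conditional law is continuous in $\zeta$. ∎

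Call $X_t$ a *mark* if $t^*\ge6L$. The next proof is the usual block argument for hitting times; compare Galves and Schmitt (1997).

**Lemma 4.4.** *Let $U$ be an $\mathcal F$-measurable union of boundedly many intervals of length at most $L^2/d$. Conditionally on $\mathcal F$ and $\mathcal M$, the probability that no mark lies in $U$ is at most $Ce^{-d\lambda(U)/2}$. It equals $e^{-d\lambda(U)}+o(1)$, uniformly.*

*Proof.* Up to $C\theta^L$, a mark $X_t$ is a function of $Z_{t-L},\dots,Z_{t+L}$. Enlarging or shrinking the intervals by $C\theta^L$ changes $d\lambda(U)$ by $o(1)$. So we may replace the marks by these functions and, by Lemma 4.3, compute under $m$. The probability of a single hit is $p=\lambda(U)+O(\theta^L)$.

Divide the times into blocks of length $B=L^2$, separated by gaps of length $3L$. By Bonferroni's inequality and (R4), the probability of a hit in a given block is
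$$Bp+O\big(B^4(L^2/d)^{1+\kappa}\big).$$
There are $(d/B)(1+O(1/L))$ blocks. They are jointly independent up to a factor $(1+O(\theta^L))^d=1+o(1)$. Hence all blocks are missed with probability
$$\exp\big(-dp\,(1+O(1/L))+o(1)\big).$$
This proves the upper bound.

A hit outside the blocks has probability $O(dp/L)$. This proves the second assertion for bounded $dp$. For large $dp$, both sides are small. ∎

*Proof of Theorem 4.1.* On $\mathcal M$, replace the common word in the inner window by an admissible word that depends only on the two adjacent symbols. This gives $\mathcal F$-measurable quantities $\hat X_s,\hat Y_s,\hat\Delta$. By (F1),
$$|\hat X_s-X_s|+|\hat Y_s-Y_s|+|\hat\Delta-\Delta|\le C\theta^L\quad(s^*\le3L),$$
$$|T^tx-T^ty|\le C\theta^L\quad(t^*\ge2L).$$
Let $I_s$ be the interval between $\hat X_s$ and $\hat Y_s$, and put $\mathcal E_K=\mathcal M\cap\{\hat\Delta\le K/d\}$.

*Step 1: large distances.* We claim that
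$$\lim_{K\to\infty}\limsup_{d\to\infty}\ N_d^{-1}\Big(\mathbb P(\mathcal P\setminus\mathcal E_K)+\mathbb E[W_d;\mathcal E_K^c]\Big)=0. \tag{5}$$

Suppose $\mathcal M$ holds and $\hat\Delta>K/d$. The maximum defining $\hat\Delta$ is attained at a time $t$ with $t^*<2L$. By Lemma 3.1, some $I_s$ with $s^*\le3L$ contains an interval in $I_0$ of length $c\min(\hat\Delta,L^2/d)$. A mark in the central half of this interval is ordered differently relative to time $s$ in the two series. By Lemma 4.4 and (R3), the conditional probability of $\mathcal P$ is therefore at most $C\exp(-c\min(d\hat\Delta,L^2))$.

By (2), $\mathbb P(\mathcal M)\le Ce^{-K_2(d-2L)}$. A dyadic decomposition, together with Lemmas 3.2 and 4.2, gives
$$\mathbb P(\mathcal P\setminus\mathcal E_K)\le CN_d\sum_{i:\,2^i\ge K/2}2^{iD_2}e^{-c2^i}+Ce^{-K_2d+2K_2L-cL^2}+o(N_d).$$

For the kernel, Lemma 3.1 gives $W_d\le e^{-cd\Delta}$. The same dyadic sum handles the range $K/(2d)<\Delta\le r_0$. Lemma 4.2 handles $\{\Delta\le K/(2d)\}\setminus\mathcal M$.

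It remains to treat $\Delta>r_0$. Let $n\ge1$ be the number of times $t\in[0,d)$ with $|T^tx-T^ty|>r_0$. Lemma 3.1 gives $W_d\le e^{-cdn}$, so the event $n\ge n_0$ contributes $o(N_d)$ for a suitable constant $n_0$.

If $n<n_0$, apply (F3) on the stretches between these times. It shows that the word of $x$ leaves at most $Cd^{n_0}$ possibilities for the word of $y$, and conversely. Using $2\mu[w]\mu[w']\le\mu[w]^2+\mu[w']^2$, we obtain $\mathbb P(n<n_0)\le Cd^{n_0}e^{-K_2d}$. The additional factor $e^{-cd}$ makes this contribution $o(N_d)$ as well. This proves (5).

*Step 2: order changes that can be ignored.* Fix $K$. On $\mathcal E_K$, (F1) gives $|X_t-Y_t|\le CK\theta^{t^*}/d$. A pair of times $s\ne t$ with $s^*\le t^*$ can thus be ordered differently in the two series only if
$$|X_s-X_t|\le CK\theta^{s^*}/d. \tag{6}$$

First consider the pairs with $s^*>2L$. Summing (R4) over intervals gives $m(|X_0-X_k|\le\varepsilon)\le Ck^2\varepsilon^\kappa$. For these pairs, the word $Z_0\dots Z_{d-1}$ determines both values up to $C\theta^L$. By Lemma 3.2, the part of $\mathcal E_K$ on which (6) holds for one of them has probability at most $C_KN_d\,d^4\theta^{\kappa L}=o(N_d)$.

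Next, let $\mathcal N$ be the event that $|X_s-X_t|\le C'K/d$ for some $s\neq t$ with $s^*,t^*<6L$, where $C'$ is a large constant. Under $\nu_d$, consider the symbols before time $7L$ and those after time $d-7L$. By (F2), their joint law is at most $C$ times the corresponding law under $\nu^-\otimes\nu^+$. Lemma 3.2 and (R5) give
$$\mathbb P(\mathcal E_K\cap\mathcal N)\le C_KN_dL^6d^{-\kappa}=o(N_d).$$
Outside $\mathcal N$, no pair with $t^*<6L$ changes order. Moreover, the intervals $I_s$ with $s^*\le2L$ are then pairwise disjoint.

*Step 3: the ruler.* The remaining pairs have $s^*\le2L$ and $t^*\ge6L$. Up to margins of size $C\theta^L$, such a pair changes order exactly when the mark $X_t$ lies in $I_s$.

Fix an integer $J$. The intervals with $J<s^*\le2L$ have total length at most $CK\theta^J/d+CL\theta^L$. By Lemma 4.3 and (R3), a mark hits one of them with conditional probability at most $CK\theta^J+o(1)$.

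By Lemma 4.4, all marks miss $U=\bigcup_{s^*\le J}I_s$ with conditional probability $e^{-d\lambda(U)}+o(1)$. Outside $\mathcal N$ the union is disjoint, so that
$$d\lambda(U)=d\sum_{s^*\le J}|F(X_s)-F(Y_s)|+o(1)=-\log W_d+O(K\theta^J)+o(1).$$
Since $\mathbb P(\mathcal E_K)\le C_KN_d$, we conclude that
$$\big|\mathbb P(\mathcal P\cap\mathcal E_K)-\mathbb E[W_d;\mathcal E_K]\big|\le C_K(\theta^J+o(1))N_d .$$

Let $d\to\infty$, then $J\to\infty$, and then $K\to\infty$. With (5) we obtain $S^d-\mathbb EW_d=o(N_d)$.

Finally, (5) and Lemma 3.2 give $\mathbb EW_d\le CN_d$. On $\{\Delta\le1/d\}$ we have $W_d\ge c$ by (F1), so $\mathbb EW_d\ge cN_d$. The comparison with $C^d(1/d)$ was noted after Lemma 3.2. ∎

## 5. Regularity of Typical Observables

Following Hunt et al. (1992), a property is *prevalent* in $C^1(M)$ if there is a random function $g$ with compactly supported law such that, for every $\varphi_0$, the function $\varphi_0+g$ has the property almost surely.

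**Theorem 5.1.** *If $\alpha>1$, then a prevalent $\varphi\in C^1(M)$ satisfies (R2)–(R5), and its law $\lambda$ has a Hölder continuous density. Hence Theorem 4.1 applies to almost every $C^1$ observable that yields a delay embedding.*

The proof is given in Appendix A. The remaining condition (R1) is the standing assumption of attractor reconstruction, and it is open in $C^1(M)$. By the embedding theorems of Takens (1981) and Sauer et al. (1991), it holds for typical observables if the derivative at each periodic point of small period has distinct eigenvalues. For an attractor on a surface, hyperbolicity guarantees this.

## 6. A Different Exponent for Interval Maps

On an interval no measure has dimension above one, and the law changes. In this section, $T:[0,1)\to[0,1)$ has $b\ge2$ increasing, uniformly expanding $C^2$ branches, each of them onto. We observe $X_t=T^tx$. The measure $\mu$ is the Gibbs measure of a Hölder potential $\psi$ on the coding space, with $P(\psi)=0$. We define $K_2$, $\psi_2$ and $m$ as before. Then (F2) remains available.

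**Theorem 6.1.** *The equation*
$$P\big(2(1-\gamma)\psi\big)=\gamma K_2$$
*has a unique solution $\gamma$, and $S^d\asymp e^{-K_2d}d^{-\gamma}$. Moreover $\tfrac12<\gamma\le1$, with $\gamma=1$ if and only if $\mu$ is the measure of maximal entropy.*

*Proof.* The function
$$t\mapsto P(2\psi-t\psi_2)=P(2(1-t)\psi)-tK_2$$
is strictly increasing, because Birkhoff sums of $\psi_2$ decrease linearly. It equals $-K_2/2<0$ at $t=1/2$, and $\log b-K_2$ at $t=1$. The variational principle gives $K_2\le h(\mu)\le\log b$, and $K_2=\log b$ for the measure of maximal entropy. This proves the assertions on $\gamma$.

By (F2), $\mu[z]^2m[z]^{-\gamma}$ is comparable to the Gibbs measure of $[z]$ for the potential $2\psi-\gamma\psi_2$. Let $\mathcal V_r$ be the partition into maximal cylinders with $m[z]\le r$. The words with $r<m[z]\le2r$ form boundedly many families of disjoint cylinders. Hence
$$\sum_{z\in\mathcal V_r}\mu[z]^2\asymp r^\gamma,\qquad\sum_{z:\ r<m[z]\le2r}\mu[z]^2\le Cr^\gamma. \tag{7}$$

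*Reduction to gaps.* The coding carries the order of the interval to the lexicographic order, whose patterns were studied by Elizalde (2009). Write $x=wa$ with $w=Z_0\dots Z_{d-2}$, and let $p_t$ be the periodic sequence $(Z_t\dots Z_{d-2})^\infty$.

For a word $z$, we have $za<a$ if and only if $z^\infty<a$. Hence $X_t<X_{d-1}$ if and only if $p_t<a$. Every other comparison is either decided by $w$ or reduces to one of these. Given $w$, the patterns thus correspond exactly to the open gaps $G$ into which $p_0,\dots,p_{d-2}$ cut the coding space.

Suppose $w$ contains all words of length two. List the times $t\le d-2$ by increasing $X_t$. Along this list, $X_{t+1}$ drops exactly when the letter $Z_t$ changes. So two such words with a common pattern are equal.

The other words have exponentially small $m$-measure, and each pattern is compatible with at most $d^b$ words. The argument for (4) therefore gives
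$$S^d=\sum_w\sum_G\mu(wG)^2+O(e^{-K_2d}\theta^d).$$
By (F2) and (2), it suffices to prove $\mathbb E_m\sum_G\mu(G)^2\asymp d^{-\gamma}$.

*Lower bound.* For $z\in\mathcal V_{1/d}$, let $n_z$ be the number of $t$ with $p_t\in[z]$. Then either $z$ occurs in $w$ at position $t$, or $w$ ends with a prefix of $z$ that starts at $t$. Thus
$$\mathbb E_mn_z\le d\,m[z]+C\sum_{j\ge1}\theta^j\le C.$$
The cylinder $[z]$ meets at most $n_z+1$ gaps. By Cauchy–Schwarz, Jensen's inequality and (7),
$$\mathbb E_m\sum_G\mu(G)^2\ge\sum_{z\in\mathcal V_{1/d}}\mu[z]^2\,\mathbb E_m\frac1{n_z+1}\ge cd^{-\gamma}.$$

*Upper bound.* The parent of each maximal cylinder in $G$ contains an endpoint of $G$. The parents containing a given endpoint are nested, so two of them cover $G$. Hence $\mu(G)\le C\mu[z_G]$ for some $[z_G]\subset G$. The cylinders $[z_G]$ are disjoint, and no $z_G$ occurs in $w$.

Those with $m[z_G]\le1/d$ lie in members of $\mathcal V_{1/d}$. By (7) they contribute at most $Cd^{-\gamma}$.

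Now let $m[z]>1/d$, so that $|z|\le C\log d$. The number of occurrences of $z$ in one half of $w$ has mean $\asymp d\,m[z]$. Its variance is at most $Cd\,m[z]$, since the covariance at lag $j$ is at most $C\theta^jm[z]$ for $j<|z|$ and at most $C\theta^{j-|z|}m[z]^2$ otherwise. Apply Chebyshev's inequality to both halves and combine the bounds by (F2). Then $z$ is absent with probability at most $C(d\,m[z])^{-2}$.

By (7), these words contribute at most $C\sum_r r^\gamma(dr)^{-2}$, where $r$ runs over the dyadic numbers above $1/(2d)$. This sum is at most $Cd^{-\gamma}$. ∎

The absolutely continuous invariant measure always has correlation dimension one, but its exponent $\gamma$ is smaller than one unless it has maximal entropy. For two linear branches over intervals of lengths $p$ and $1-p$, the equation reads
$$p^{2-2\gamma}+(1-p)^{2-2\gamma}=\big(p^2+(1-p)^2\big)^{-\gamma}.$$
For $p=1/4$ this gives $\gamma\approx0.79$.

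## 7. Applications

**Physical measures on surfaces.** Let $\mu$ be the SRB measure of a mixing hyperbolic attractor on a surface, so that $\psi=-u$. Let $u_-$ and $u_+$ be the infimum and supremum of $u(O)$, and let $v_+$ be the supremum of $v(O)$. We have $K_2\le h(\mu)=\int u\,d\mu\le u_+$, and therefore $-\psi_2(O)\ge2u(O)-u_+$. If $2u_-\ge u_+$, it follows that
$$\alpha\ge(2u_--u_+)\Big(\frac1{u_-}+\frac1{v_+}\Big).$$
Thus $\alpha>1$ whenever the unstable exponent is constant, whatever the contraction, and also for small perturbations of such systems. This includes Smale's derived-from-Anosov attractor, obtained by pushing points along the stable lines of a toral automorphism.

For area-preserving Anosov maps we have $u(O)=v(O)$, so $\alpha\ge2(2-u_+/u_-)$. Here $u_+<\frac32u_-$ suffices, and then $S^d\asymp e^{-K_2d}d^{-2}$ for almost every delay embedding.

**A dimension formula without a threshold.** Let $S_n^d$ be the proportion of pairs, among $n$ consecutive windows, that have equal patterns. This is the estimator of Schnurr et al. (2024).

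**Corollary 7.1.** *Under the assumptions of Theorem 4.1, almost surely*
$$\lim_{n\to\infty}\frac{\log S_n^{2d}-2\log S_n^d}{\log d}=D_2+O\Big(\frac1{\log d}\Big).$$

*Proof.* We have $S_n^d=(n\sum_\pi\hat p_\pi^2-1)/(n-1)$, where the $\hat p_\pi$ are the pattern frequencies. Hence $S_n^d\to S^d$ by the ergodic theorem. Theorem 4.1 gives $S^{2d}/(S^d)^2\asymp d^{D_2}$. ∎

**The constant for cat maps.** Let $T$ be a hyperbolic automorphism of the two-dimensional torus and $\mu$ Lebesgue measure, so that $m=\mu$. Let $e^s,e^u$ be unit eigenvectors, and let $\omega>1$ be the modulus of the expanding eigenvalue. With $f=F\circ\varphi$, put
$$G^s=\sum_{j\ge0}\omega^{-j}|\partial_{e^s}f|\circ T^j,\qquad G^u=\sum_{j\ge0}\omega^{-j}|\partial_{e^u}f|\circ T^{-j}.$$

**Corollary 7.2.** *Let $\varphi\in C^1$ be regular, and let $\lambda$ have a continuous density. Then*
$$S^d\sim4\,|\det(e^s,e^u)|\int\frac{d\mu}{G^s}\int\frac{d\mu}{G^u}\ \cdot\ \frac{\omega^{1-d}}{d^2}.$$

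*Proof.* The function $f$ is $C^1$. The functions $G^s,G^u$ are continuous, and positive by Lemma 3.1. Substitute
$$y=x+\frac ad\,e^s+\frac bd\,\omega^{1-d}e^u,$$
which has Jacobian $|\det(e^s,e^u)|\,\omega^{1-d}d^{-2}$. By (5), we may restrict to $|a|,|b|\le K$ and let $K\to\infty$ afterwards. Uniformly on this set,
$$-\log W_d=|a|\,G^s(x)+|b|\,G^u(T^{d-1}x)+o(1).$$
Integrate over $a$ and $b$, use that $T$ is mixing, and apply Theorem 4.1. ∎

**Remark 7.3.** We do not determine the exponent for attractors with $\alpha\le1$. Prevalence is proved in $C^1$ only. In smoother classes (R3) can fail, for instance at a saddle of $\varphi$ when $m$ is an area measure. Corollary 7.1 concerns an iterated limit and makes no claim about finite samples.

## Appendix A. Typical Observables: Auxiliary Results

We prove Theorem 5.1. The moment estimates adapt the method of local nondeterminism (Berman, 1973; Cuzick and DuPreez, 1982). The use of many independent local perturbations in the last step follows an idea of Moreira and Yoccoz (2001).

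### A.1. Two dynamical estimates

Let $A\ge2$ be a Lipschitz constant for $T$ and $T^{-1}$.

**Lemma A.1.** *There is $\beta\in(0,1)$ such that, for $\nu\in\{m,\nu^-,\nu^+\}$, all $s\ne t$ and all $y\in\Lambda$,*
$$\nu(|T^sx-T^tx|\le r)\le Cr^\beta,\qquad\nu(|T^sx-y|\le r)\le Cr^\beta .$$

*Proof.* Let $r$ be small, and let $n$ be maximal with $A^{3n}r\le r_0$. By (F2), a prescribed word of length $n$ has conditional $\nu$-probability at most $C\theta^n$, given any earlier symbols. In the second event, (F3) leaves boundedly many choices for $Z_s\dots Z_{s+n}$. This proves the second bound.

For the first, let $k=t-s>0$. If $k\le n$, replace $k$ by a multiple in $(n,2n]$. In either case $|T^sx-T^{s+k}x|\le A^{2n}r$, so these two orbits stay $r_0$-close for $n$ steps. Given the symbols up to time $s+n$, (F3) leaves boundedly many choices for $Z_{s+k}\dots Z_{s+k+n}$. ∎

**Lemma A.2.** *There is $\beta'>0$ with the following property. For nonempty open $V_1,V_2\subset\Lambda$ and small $r$, there are at least $cr^{-\beta'}$ connected subsets of $\Lambda$, at mutual distance at least $r$, each meeting both $V_1$ and $V_2$.*

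*Proof.* Since $T$ is expansive and has positive entropy, $\Lambda$ contains exponentially many points that are $(n,4r_0)$-separated for $T^{-1}$. Take unstable discs of a small fixed radius through them, so that their backward iterates stay within $r_0$ of the centers. These discs lie in $\Lambda$ and have mutual distance at least $r_0A^{-n}$. By mixing, a fixed iterate of every such disc meets both $V_1$ and $V_2$. Choose $n$ proportional to $\log(1/r)$. ∎

### A.2. The random perturbation

Let $\chi:\mathbb R^N\to[0,1]$ be smooth, equal to one on $B(0,1)$ and zero outside $B(0,2)$. For $k\ge1$, let $z$ run over the points of $2^{-k}N^{-1/2}\mathbb Z^N$ within distance $2^{-k}$ of $\Lambda$. Put
$$g_k(x)=k^{-2}\sum_z\chi\big(2^k(x-z)\big)\big(2^{-k}a_{k,z}+b_{k,z}\cdot(x-z)\big),$$
$$g(x)=b_0\cdot x+\sum_{k\ge1}g_k(x).$$
All scalar coefficients are independent. Their common density $q$ is smooth, positive on $(-1,1)$ and zero elsewhere. Since $\|g_k\|_{C^1}\le Ck^{-2}$, the law of $g$ has compact support in $C^1(M)$.

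Fix $\varphi_0$ and put $\varphi=\varphi_0+g$. In the rest of the appendix, $\mathbb P$ and $\mathbb E$ refer to the coefficients.

Fix $\sigma\in(1,\alpha)$. Let $x\in\Lambda$ have distance $\delta\in(0,1]$ from a finite set $E$. Choose $2^{-k}\in(\delta/6,\delta/3]$ and $z$ within $2^{-k-1}$ of $x$. Then the function multiplying $a_{k,z}$ is at least $c\delta^\sigma$ at $x$ and vanishes on $E$.

Now take distinct points $x_1,\dots,x_p\in\Lambda$. Put $\delta_1=1$ and $\delta_j=\min_{i<j}|x_j-x_i|$. The preceding choice gives $p$ distinct coefficients that act on $(\varphi(x_j))_j$ through a triangular matrix, with diagonal entries at least $c\delta_j^\sigma$. We may discard any of the points. Hence, for intervals $I_j$ of length $\varepsilon$,
$$\mathbb P\big(\varphi(x_j)\in I_j\text{ for all }j\big)\le\prod_j\min\big(1,C\varepsilon\delta_j^{-\sigma}\big). \tag{8}$$
Also, Lemma 3.3 gives
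$$\sup_{y\in\Lambda}\int|x-y|^{-s}\,dm(x)<\infty\qquad(0\le s<\alpha). \tag{9}$$

### A.3. Proof of Theorem 5.1

*Condition (R2).* Condition on all coefficients except $b_0$. The maximum of $\varphi$ over $\Lambda$ is a convex function of $b_0$, so it is differentiable almost everywhere. At a point of differentiability, the maximizer is unique. At the maximizer, the derivative of $\varphi$ along $E^u$ vanishes. For each of the countably many periodic points, this has probability zero. The minimum is treated in the same way.

*Condition (R5).* Integrating over $b_0$ gives
$$\mathbb P(|\varphi(y)-\varphi(y')|\le\varepsilon)\le C(\varepsilon/|y-y'|)^{\beta/2}.$$
Write $\pi_{ij}(\varepsilon)$ for the probability in (R5). Lemma A.1 yields $\mathbb E\pi_{ij}(\varepsilon)\le C\varepsilon^{\beta/2}$, uniformly in $i\neq j$. Therefore
$$\sum_{i\ne j}\sum_{n\ge0}(ij)^{-2}2^{n\beta/4}\pi_{ij}(2^{-n})$$
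has finite expectation. This gives (R5) almost surely.

*Condition (R4).* Let $R=m(X_0\in I,\ X_k\in I')$. Apply (8) to the points $x_1,T^kx_1,\dots,x_p,T^kx_p$. Bound the factor of $x_j$ by $C\varepsilon\delta^{-\sigma}$ and that of $T^kx_j$ by $(C\varepsilon\delta^{-\sigma})^\kappa$, where $\delta$ is the respective distance to the earlier points.

Integrate $x_p,\dots,x_1$ in turn. For small $\kappa>0$, each integral is bounded uniformly in $k$. This follows from Hölder's inequality, the invariance of $m$, the bound (9) and Lemma A.1. Thus
$$\mathbb ER^p\le C_p\,\varepsilon^{p(1+\kappa)},\qquad \mathbb P\big(R>k^2\varepsilon^{1+\kappa/2}\big)\le C_pk^{-2p}\varepsilon^{p\kappa/2}.$$
For each dyadic $\varepsilon$ there are $O(\varepsilon^{-2})$ relevant pairs of dyadic intervals. For large $p$, the Borel–Cantelli lemma gives (R4) with exponent $\kappa/2$.

*Hölder continuity of the density.* Decrease $\kappa$ so that $\sigma(1+2\kappa)<\alpha$. For distinct $x_1,\dots,x_p$ put
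$$\Phi(\tau)=\Big|\mathbb E\exp\Big(i\sum_j\tau_j\varphi(x_j)\Big)\Big|.$$
Order the points by Prim's algorithm, so that $\delta_2,\dots,\delta_p$ are the edge lengths of a minimal spanning tree $\mathcal T$. The Fourier transform $\hat q$ decreases rapidly. So the triangular structure gives
$$\int\Phi^{1/2}\,d\tau\le C\prod_j\delta_j^{-\sigma}.$$

Let $\delta_j'$ be the distance from $x_j$ to its nearest neighbor among all the other points. There is a coefficient that acts on $\varphi(x_j)$ with a factor $h_j\ge c(\delta'_j)^\sigma$ and acts on none of the other values. Thus $\Phi(\tau)\le\prod_j|\hat q(h_j\tau_j)|$, and hence
$$\Phi(\tau)^{1/2}\prod_j|\tau_j|^\kappa\le C\prod_j(\delta'_j)^{-\sigma\kappa}.$$
Each $\delta_j'$ is the length of an edge of $\mathcal T$ at $x_j$, and each edge is used at most twice. Consequently
$$\int\Phi(\tau)\prod_j|\tau_j|^\kappa\,d\tau\le C\prod_{e\in\mathcal T}|e|^{-\sigma(1+2\kappa)}.$$
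The right side is integrable with respect to $m^{\otimes p}$. To see this, sum over the finitely many trees and integrate out one leaf at a time using (9). The same holds with $\kappa=0$.

Let $\varrho_n$ be the inverse Fourier transform of $\hat\lambda\,1_{[-n,n]}$. For even $p$, the last estimates give, uniformly in $n$,
$$\mathbb E\varrho_n(h)^p\le C_p,\qquad\mathbb E|\varrho_n(h)-\varrho_n(h')|^p\le C_p|h-h'|^{\kappa p}.$$
Take $p$ large and apply Kolmogorov's criterion and Fatou's lemma. Almost surely, a subsequence of $(\varrho_n)$ is bounded in $C^{\kappa/2}$ on a fixed neighborhood of the range of $\varphi$. Since $\varrho_n\to\lambda$ as distributions, $\lambda$ has a $\kappa/2$-Hölder density $\varrho$.

*Positivity of the density.* Fix $V_1,V_2$ from a countable base of $\Lambda$, a large $k$ and a level $h$. Put $w=k^{-2}2^{-k}$ and let $\varepsilon\le w/4$. Condition on $\varphi-g_k$, and suppose that this function is less than $h$ on $V_1$ and greater than $h$ on $V_2$.

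By Lemma A.2, it equals $h$ at $c2^{k\beta'}$ points $y_i\in\Lambda$ of mutual distance at least $10\cdot2^{-k}$. Put $B_i=B(y_i,c_1w)$. The Lipschitz constant of $\varphi-g_k$ is bounded deterministically, so for small $c_1$ we have $|\varphi-g_k-h|\le w/4$ on $B_i$. The variables
$$R_i=m\{x\in B_i:|\varphi(x)-h|\le\varepsilon\}$$
depend on disjoint sets of coefficients, and so they are independent.

For some $z$ we have $\chi(2^k(\cdot-z))=1$ on $B_i$. With probability at least $c$, the boundedly many terms other than $wa_{k,z}$ sum to at most $w/4$ on $B_i$. Integrating over $a_{k,z}$ gives
$$\mathbb ER_i\ge c\,(\varepsilon/w)\,m(B_i).$$
For $x,y\in B_i$, integrate first over $a_{k,z}$ and then over $b_{k,z}$. This shows that both values lie within $\varepsilon$ of $h$ with probability at most
$$C\,\frac{\varepsilon}{w}\cdot\frac{k^2\varepsilon}{|x-y|}.$$
Since $\alpha>1$, Lemma 3.3 gives $\iint_{B_i\times B_i}|x-y|^{-1}\,dm\,dm\le Cw^{-1}m(B_i)^2$. Hence
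$$\mathbb ER_i^2\le Ck^2(\varepsilon/w)^2m(B_i)^2.$$

By the Paley–Zygmund inequality, $R_i\ge\frac12\mathbb ER_i$ with probability at least $ck^{-2}$. By the doubling bound in Lemma 3.3, $m(B_i)\ge c2^{-kS}$ for a constant $S$. It follows that
$$\lambda[h-\varepsilon,h+\varepsilon]\ge c\,\varepsilon\,2^{-kS} \tag{10}$$
outside an event of conditional probability at most $\exp(-c2^{k\beta'}/k^2)$.

Take $\varepsilon=2^{-kH}$ with a constant $H\ge2$ such that $S/H<\kappa/2$. Apply the Borel–Cantelli lemma over $k$ and over the $O(2^{kH})$ relevant levels $h\in\varepsilon\mathbb Z$. Almost surely, for every pair $V_1,V_2$ and all large $k$, the bound (10) holds at each such level that separates the values of $\varphi-g_k$ on $V_1$ from those on $V_2$.

Suppose that $\varrho(h_0)=0$ at an interior point $h_0$ of the range. Choose $V_1,V_2$ with $\sup_{V_1}\varphi<h_0<\inf_{V_2}\varphi$. For large $k$, (10) applies to the grid level nearest to $h_0$ and gives the lower bound $c\,\varepsilon^{1+S/H}$. Hölder continuity gives the upper bound $C\varepsilon^{1+\kappa/2}$, which is a contradiction. Thus $\varrho$ is continuous and positive on $(\min\varphi,\max\varphi)$, and (R3) holds. ∎
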